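\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Od}{\mathbb{O}_d}
\newcommand{\Opq}{\mathbb{O}_{p,q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tti}{2,\infty}
\newcommand{\ks}{\kappa_\star}
\newcommand{\ls}{\lambda_\star}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
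\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mL}{\boldsymbol{\Lambda}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the minimax lower bound for latent positions in the generalized random dot product graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized random dot product graph, edge probabilities are indefinite inner products of unobserved vectors attached to the vertices. Yan and Levin proved a minimax lower bound for estimating these vectors in the two-to-infinity norm. They used two constructions based on Hadamard matrices, one for bounded and one for growing condition number. We give a short proof from a single construction, in which one eigenvector is tilted toward a vector supported on two vertices. The only outside tool is Fano's inequality. The resulting bound is non-asymptotic, has an explicit constant, and applies equally to subspace estimation. The original statement implicitly needs latent dimension at least two. In dimension one we determine the minimax rate, which shows exactly when that statement remains true.
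\end{abstract}

\section{Introduction}

Many analyses of network data begin by assigning a point in Euclidean space to each vertex. The random dot product graph \citep{YS07} and its generalization \citep[GRDPG;][]{RCTP22} turn this step into an estimation problem: the points are parameters, called latent positions, and their inner products are the edge probabilities. The usual estimator is the adjacency spectral embedding \citep{STFP12}. Its accuracy is often measured in the two-to-infinity norm, that is, by its error at the worst vertex. For well-conditioned models of fixed dimension that are not too sparse, \cite{RCTP22} bound this error by $n^{-1/2}$ times a power of $\log n$, and \cite{LWW26} obtain the order $\sqrt{(\log n)/n}$.

Lower bounds in the Frobenius norm, such as that of \cite{XX20}, do not capture the logarithm. The two-to-infinity lower bound is due to \citet[Theorem 1]{YL23}. It says that if the nonzero eigenvalues of the edge probability matrix have magnitude at least $\ls$ and condition number at most $\ks$, then the minimax risk is at least of order $\sqrt{\ks(\ls\wedge\log n)/n}$. Theirs is the only proof of which we are aware; the later lower bound of \cite{YL24} concerns matrix denoising with condition number one. The proof uses seventeen lemmas and treats two regimes separately. For bounded $\ks$, it perturbs a row of a stack of Hadamard matrices, restores orthonormality by a singular value decomposition, and controls the effect of this correction by perturbation theory. For growing $\ks$, it swaps rows in a stack of Hadamard matrices scaled at two different levels.

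In this paper, we prove the bound with one construction and two short lemmas. The leading eigenvector is constant and the others have disjoint supports, so the edge probabilities can be read off directly. The hypotheses differ only in the last eigenvector, which is tilted toward a difference $\ve_{2i-1}-\ve_{2i}$ of two unused coordinates. This preserves orthonormality exactly. It also pulls apart two vertices that have the same latent position under every other hypothesis, and no change of basis can hide that.

Several ingredients come from earlier work. We keep from \cite{YL23} the reduction to testing, the choice of eigenvalues and the constant leading eigenvector. Their second construction also hides an exceptional vertex among many identical ones. Like them, and like \cite{ZZLZ21}, we bound Kullback--Leibler (KL) divergences by Frobenius norms. Hypotheses of the form $\sqrt{1-\tau}\,\vv+\sqrt{\tau}\,\vw$ with $\vw$ sparse are standard in sparse principal component analysis \citep{VL12,WBS16}, and \cite{CWC21} vary one eigenvector in the orthogonal complement of the others. Our contribution is a choice of vectors for which this device meets all the constraints of the GRDPG at once.

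\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\wedge$ and $\vee$ for minimum and maximum. Logarithms are natural. The standard basis vectors are $\ve_1,\ve_2,\dots$, and $\one\in\R^n$ is the all-ones vector. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $\|\mX\|_{\tti}$ is the largest Euclidean norm of a row of $\mX$. The orthogonal group of $\R^d$ is $\Od$.

\section{Low-rank Models and Embeddings}

We work in the setting of \cite{YL23}. Let $d=p+q$, and let $\mI_{p,q}$ be the diagonal matrix with $p$ entries $1$ followed by $q$ entries $-1$.

\begin{definition}[GRDPG with fixed latent positions]
Suppose that $\mX\in\R^{n\times d}$ and that every entry of $\mP=\mX\mI_{p,q}\mX^T$ lies in $[0,1]$. The GRDPG with latent positions $\mX$ and signature $(p,q)$ is the random graph on $[n]$ whose edge indicators $\mA_{ab}$, $a<b$, are independent with means $\mP_{ab}$.
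\end{definition}

For $\ks\ge1$ and $\ls>0$, the parameter set $\calP=\calP(\ks,\ls,p,q)$ consists of the pairs $(\mU,\mL)$ such that $\mU\in\R^{n\times d}$ has orthonormal columns,
\[
\mL=\diag(\lambda_1,\dots,\lambda_d),\qquad
\lambda_1\ge\dots\ge\lambda_d\ge\ls,\qquad \lambda_1/\lambda_d\le\ks,
\]
and $\mX=\mU\mL^{1/2}$ is a valid matrix of latent positions. We assume throughout that $p\ge1$. Otherwise $\mP$ would have negative trace, and $\calP$ would be empty.

Latent positions are identifiable only up to the group $\Opq$ of matrices $\mW$ with $\mW\mI_{p,q}\mW^T=\mI_{p,q}$. \cite{YL23} represent each equivalence class by a matrix of the form $\mU\mL^{1/2}$ and align representatives over $\Od\cap\Opq$. Written out, their minimax risk is
\[
\calR=\inf_{(\hat\mU,\hat\mL)}\ \sup_{(\mU,\mL)\in\calP}\
\E\min_{\mW\in\Od\cap\Opq}\big\|\hat\mU\hat\mL^{1/2}-\mU\mL^{1/2}\mW\big\|_{\tti},
\]
where the infimum runs over estimators based on the graph. We prove our lower bounds for the loss
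\[
\delta(\mX,\mY)=\min_{\mW\in\Od}\|\mX-\mY\mW\|_{\tti},
\]
which is no larger. It is a pseudometric on $\R^{n\times d}$, because the group $\Od$ acts by isometries of $\|\cdot\|_{\tti}$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $d\ge2$. If $3d\le\ks\le n/4$ and $3\ks\ls\le n$, then
\begin{equation}\label{eq:main}
\calR\ \ge\ \frac1{100}\sqrt{\frac{\ks(\ls\wedge\log n)}{n}}.
\end{equation}
\end{theorem}

The proof applies Fano's inequality to hypotheses that are indexed by disjoint pairs of vertices. It is given in full in Appendix~\ref{apx:main}.

Theorem 1 of \cite{YL23} asserts Equation~\eqref{eq:main} with an unspecified constant, assuming $\ks=o(n)$ in place of the weaker $\ks\le n/4$. As in their result, $d$, $\ks$ and $\ls$ may all vary with $n$. They add that the two factors of $3$ can be lowered to $1+\epsilon$ and $2+\epsilon$. Our construction gives this as well; see Remark~\ref{rem:eps}.

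\subsection{Singular Subspace Estimation}

The same hypotheses yield Corollary 2 of \cite{YL23}. This too is proved in Appendix~\ref{apx:main}.

\begin{corollary}\label{cor:subspace}
Under the assumptions of Theorem~\ref{thm:main},
\[
\inf_{\hat\mU}\ \sup_{(\mU,\mL)\in\calP}\E\,\delta(\hat\mU,\mU)
\ \ge\ \frac1{100}\sqrt{\frac{\ks(\ls\wedge\log n)}{\ls n}}.
\]
\end{corollary}

\subsection{Latent Dimension One}

The statement in \cite{YL23} does not exclude $d=1$, although their separation bound for growing $\ks$ carries a factor $\sqrt{d-1}$. When $d=1$ every condition number equals one, so $\calR$ does not depend on $\ks$. The following result settles this case. It plays no part in the proof of Theorem~\ref{thm:main}, and is proved in Appendix~\ref{apx:one}.

\begin{proposition}\label{prop:one}
Let $d=1$, $n\ge8$ and $\ls\le n/5$, and put $M=\lceil2(\ls\vee2)\rceil$. Then
\[
\frac1{100}\sqrt{\frac{\log M}{M}}\ \le\ \calR\ \le\ 15\sqrt{\frac{\log M}{M}}.
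\]
\end{proposition}

Suppose that $d=1$ and that the other assumptions of Theorem~\ref{thm:main} hold. Then Proposition~\ref{prop:one} applies and $4\le M\le n/\ks$. Since $(\log x)/x$ decreases for $x\ge e$, we get $\calR\ge\frac1{100}\sqrt{\ks\log(n/\ks)/n}$. Thus Equation~\eqref{eq:main} holds up to a constant for bounded $\ks$, and more generally for $\ks\le n^{1-\epsilon}$ with $\epsilon>0$ fixed.

Some restriction is necessary. The choice $\ls=\log n$, $\ks=n/(3\log n)$ meets the assumptions of \cite{YL23} for large $n$ and makes the right-hand side of Equation~\eqref{eq:main} constant, yet Proposition~\ref{prop:one} gives $\calR\to0$. Since the proposition is sharp up to constants, it and Theorem~\ref{thm:main} together prove the original statement in every case in which it is true.

\section{Discussion}

The construction accounts for each factor in the rate. At edge density $\rho=\ks\ls/n$, moving two vertices a distance $s$ along an eigendirection of strength $\ls$ costs a KL divergence of order $\ls s^2/\rho=ns^2/\ks$. The pair can be hidden in order $n$ places, which allows $s^2$ of order $\ks(\log n)/n$. Keeping the entries of $\mP$ within the pair comparable to $\rho$ limits $s^2$ to order $\rho$, and this produces the minimum with $\ls$.

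The assumption that $\ks$ exceeds a multiple of $d$ is used only to fit $d-1$ disjoint supports of size about $2n/\ks$ into $[n]$. We do not address the regime $\ks\le d$, which \cite{YL23} raise as an open problem, or the sharpness of Theorem~\ref{thm:main} for growing $\ks$.

\begin{thebibliography}{99}

\bibitem[Cheng et~al.(2021)]{CWC21}
Cheng, C., Wei, Y. and Chen, Y. (2021).
Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise.
{\em IEEE Transactions on Information Theory}, 67. arXiv:2001.04620.

\bibitem[Liu et~al.(2026)]{LWW26}
Liu, F., Wang, K. and Wang, W. (2026).
Geometric bias in eigenspace perturbation under random heterogeneous noise.
arXiv:2606.11263.

\bibitem[Rubin-Delanchy et~al.(2022)]{RCTP22}
Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C.~E. (2022).
A statistical interpretation of spectral embedding: The generalised random dot product graph.
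{\em Journal of the Royal Statistical Society, Series B}, 84.

\bibitem[Sussman et~al.(2012)]{STFP12}
Sussman, D.~L., Tang, M., Fishkind, D.~E. and Priebe, C.~E. (2012).
A consistent adjacency spectral embedding for stochastic blockmodel graphs.
{\em Journal of the American Statistical Association}, 107.

\bibitem[Vu and Lei(2012)]{VL12}
Vu, V.~Q. and Lei, J. (2012).
Minimax rates of estimation for sparse PCA in high dimensions.
In {\em Proceedings of AISTATS}. arXiv:1202.0786.

\bibitem[Wang et~al.(2016)]{WBS16}
Wang, T., Berthet, Q. and Samworth, R.~J. (2016).
Statistical and computational trade-offs in estimation of sparse principal components.
{\em Annals of Statistics}, 44. arXiv:1408.5369.

\bibitem[Xie and Xu(2020)]{XX20}
Xie, F. and Xu, Y. (2020).
Optimal Bayesian estimation for random dot product graphs.
{\em Biometrika}, 107.

\bibitem[Yan and Levin(2023)]{YL23}
Yan, H. and Levin, K.~D. (2023).
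Minimax rates for latent position estimation in the generalized random dot product graph.
arXiv:2307.01942.

\bibitem[Yan and Levin(2024)]{YL24}
Yan, H. and Levin, K. (2024).
Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models.
arXiv:2410.24195.

\bibitem[Young and Scheinerman(2007)]{YS07}
Young, S.~J. and Scheinerman, E.~R. (2007).
Random dot product graph models for social networks.
In {\em Algorithms and Models for the Web-Graph}, 138--149.

\bibitem[Yu(1997)]{Yu97}
Yu, B. (1997).
Assouad, Fano, and Le Cam.
In {\em Festschrift for Lucien Le Cam}, 423--435. Springer.

\bibitem[Zhou et~al.(2021)]{ZZLZ21}
Zhou, Z., Zhou, F., Li, P. and Zhang, C.-H. (2021).
Rate-optimal subspace estimation on random graphs.
In {\em Advances in Neural Information Processing Systems}, 34.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

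We use Fano's inequality in the following standard form.

\begin{theorem}[\citealp{Yu97}, Lemma 3]\label{thm:fano}
Let $\theta_1,\dots,\theta_M$, $M\ge2$, be points of a space with pseudometric $\delta$, and let $Q_1,\dots,Q_M$ be the associated distributions. If $\delta(\theta_i,\theta_j)\ge\alpha$ and $\KL(Q_i\|Q_j)\le\beta$ for all $i\ne j$, then every estimator $\hat\theta$ satisfies
\[
\max_{i\in[M]}\E_{Q_i}\,\delta(\hat\theta,\theta_i)\ \ge\ \frac\alpha2\left(1-\frac{\beta+\log2}{\log M}\right).
\]
\end{theorem}

The right-hand side is at least $\alpha/8$ when $M\ge4$ and $\beta\le\frac14\log M$.

Throughout this appendix the assumptions of Theorem~\ref{thm:main} are in force, except where stated. We abbreviate $\kappa=\ks$, $\lambda=\ls$ and $L=\lambda\wedge\log n$, and set
\[
\mL=\diag(\kappa\lambda,\lambda,\dots,\lambda),\qquad
\rho=\frac{\kappa\lambda}{n}\le\frac13,\qquad
\tau=\frac{\kappa L}{64\,n\lambda}\le\frac\kappa n .
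\]

\subsection{Constructing a Packing Set}

The vectors
\[
\vw_k=(\ve_{2k-1}-\ve_{2k})/\sqrt2,\qquad 1\le k\le\lfloor n/2\rfloor,
\]
have unit length and disjoint supports, and are orthogonal to $\one$. Let $m=\lceil n/\kappa\rceil$ and $M=\lfloor n/2\rfloor-(d-1)m$. Since $3d\le\kappa\le n/4$,
\begin{equation}\label{eq:M}
M\ \ge\ \frac{n-1}2-\Big(\frac\kappa3-1\Big)\Big(\frac n\kappa+1\Big)
\ \ge\ \frac n6-\frac\kappa3+\frac n\kappa\ \ge\ \frac n{12}+4\ \ge\ 4\vee\sqrt n .
\end{equation}
Split the indices $M<k\le\lfloor n/2\rfloor$ into sets $B_2,\dots,B_d$ of size $m$. Put $\vv_1=\one/\sqrt n$ and $\vv_\ell=m^{-1/2}\sum_{k\in B_\ell}\vw_k$ for $2\le\ell\le d$. For $i\in[M]$, define
\[
\vu_i=\sqrt{1-\tau}\,\vv_d+\sqrt\tau\,\vw_i,\qquad
\mU_i=[\,\vv_1\ \cdots\ \vv_{d-1}\ \ \vu_i\,],
\]
and let $\mX_i=\mU_i\mL^{1/2}$ and $\mP_i=\mX_i\mI_{p,q}\mX_i^T$.

\begin{lemma}\label{lem:pack}
Each $(\mU_i,\mL)$ belongs to $\calP$, and the entries of $\mP_i$ lie in $[\rho/2,1/2]$. For $i\ne j$, we have $\delta(\mX_i,\mX_j)\ge\sqrt{\lambda\tau/2}$ and $\delta(\mU_i,\mU_j)\ge\sqrt{\tau/2}$.
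\end{lemma}

\begin{proof}
The last $d-1$ columns of $\mU_i$ are unit vectors orthogonal to $\one$ with disjoint supports, so $\mU_i$ has orthonormal columns. The first column contributes $\rho$ to every entry of $\mP_i$. At most one other column contributes to any given entry, and its contribution has magnitude at most
\[
\lambda\Big(\frac1{2m}\vee\frac\tau2\Big)\le\frac{\lambda\kappa}{2n}=\frac\rho2 .
\]
Hence the entries of $\mP_i$ lie in $[\rho/2,3\rho/2]\subseteq[\rho/2,1/2]$, and $(\mU_i,\mL)\in\calP$.

For $i\ne j$ we have $\vw_i^T\mX_i=(0,\dots,0,\sqrt{\lambda\tau})$ and $\vw_i^T\mX_j=0$. So for every $\mW\in\Od$,
\begin{equation}\label{eq:sep}
\sqrt{\lambda\tau}=\big\|\vw_i^T(\mX_i-\mX_j\mW)\big\|_2\le\sqrt2\,\|\mX_i-\mX_j\mW\|_{\tti},
\end{equation}
because $\vw_i^T$ takes the difference of two rows and divides it by $\sqrt2$. The same holds with $\mU_i,\mU_j,\tau$ in place of $\mX_i,\mX_j,\lambda\tau$.
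\end{proof}

\subsection{Bounding the KL Divergence}

We identify a matrix of edge probabilities with the distribution of its graph.

\begin{lemma}\label{lem:KL}
For $i\ne j$, we have $\KL(\mP_i\|\mP_j)\le8\lambda^2\tau/\rho$.
\end{lemma}

\begin{proof}
The inequality $\log z\le z-1$ shows that the KL divergence between Bernoulli distributions with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. For $y\in[\rho/2,1/2]$ the denominator is at least $\rho/4$. Also $\mP_i-\mP_j=\pm\lambda(\vu_i\vu_i^T-\vu_j\vu_j^T)$ and $\vu_i^T\vu_j=1-\tau$. Summing over the entries above the diagonal gives
\[
\KL(\mP_i\|\mP_j)\le\frac2\rho\|\mP_i-\mP_j\|_F^2
=\frac{2\lambda^2}\rho\big(2-2(1-\tau)^2\big)\le\frac{8\lambda^2\tau}\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:subspace}]
By Equation~\eqref{eq:M}, we have $M\ge4$ and $8\lambda^2\tau/\rho=L/8\le\frac14\log M$. Theorem~\ref{thm:fano} with $\theta_i=\mX_i$ and the two lemmas give
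\[
\calR\ \ge\ \frac18\sqrt{\frac{\lambda\tau}2}\ =\ \frac1{64\sqrt2}\sqrt{\frac{\kappa L}n}\ \ge\ \frac1{100}\sqrt{\frac{\kappa L}n}.
\]
Taking $\theta_i=\mU_i$ divides the bound by $\sqrt\lambda$ and proves the corollary.
\end{proof}

\begin{remark}\label{rem:eps}
Fix $\epsilon>0$ and assume only that $d\ge2$, $(1+\epsilon)d\le\kappa=o(n)$ and $2\kappa\lambda\le n$. Fix $\gamma$ with $1/(1+\epsilon)<\gamma<1$, take $m=\lceil n/(2\gamma\kappa)\rceil$, and multiply $\tau$ by $\gamma(1-\gamma)^2$. Then $M\ge\lfloor n/2\rfloor-n/(2\gamma(1+\epsilon))-d$, which exceeds $4\vee\sqrt n$ for large $n$. Each entry $y$ of $\mP_i$ is within $\gamma\rho$ of $\rho\le1/2$, so $y(1-y)\ge(1-\gamma)^2\rho/2$. The KL divergences are therefore at most $4\lambda^2\tau/((1-\gamma)^2\rho)\le L/8$. Equation~\eqref{eq:sep} is unchanged, so both lower bounds hold for large $n$ with a constant depending only on $\epsilon$.
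\end{remark}

\section{Proof of Proposition~\ref{prop:one}}\label{apx:one}

In this appendix $\lambda=\ls\vee2$ and $M=\lceil2\lambda\rceil$. Thus $4\le M\le5\lambda/2$, $2M\le n$, and $\log M\le\log(2\lambda+1)\le\lambda$.

\subsection{Lower Bound}

We apply the same tilt to the only eigenvector, using just the first $2M$ vertices. Let
\[
\vv=\frac1{\sqrt{2M}}\sum_{a=1}^{2M}\ve_a,\qquad
\rho=\frac\lambda{2M}\le\frac14,\qquad
\tau=\frac{\log M}{64M\lambda}\le\frac1{64M}.
\]
For $i\in[M]$ put $\vu_i=\sqrt{1-\tau}\,\vv+\sqrt\tau\,\vw_i$ and $\mX_i=\sqrt\lambda\,\vu_i$. The first $2M$ entries of $\sqrt{2M}\,\vu_i$ equal $\sqrt{1-\tau}$ or $\sqrt{1-\tau}\pm\sqrt{M\tau}$, and so lie in $[3/4,9/8]$. Hence $\mP_i=\lambda\vu_i\vu_i^T$ has entries in $[\rho/2,1/2]$ on $[2M]^2$ and vanishes elsewhere. As $\vu_i$ is a unit vector, $(\vu_i,\lambda)\in\calP$.

Equation~\eqref{eq:sep} holds as before. So does the proof of Lemma~\ref{lem:KL}, since entries that vanish under every hypothesis contribute nothing. As $8\lambda^2\tau/\rho=\frac14\log M$, Theorem~\ref{thm:fano} gives $\calR\ge\frac18\sqrt{\lambda\tau/2}\ge\frac1{100}\sqrt{(\log M)/M}$.

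\subsection{Upper Bound}

Up to a global sign, the latent positions form a vector $\vx\in[0,1]^n$, and $S=\sum_ax_a\ge\|\vx\|_2^2\ge\ls$. Let $D_a$ be the degree of vertex $a$ and let $T=\sum_aD_a$. We estimate $x_a$ by $\hat x_a=1\wedge(D_a/\sqrt T)$, with $\hat x_a=1$ if $T=0$. The loss is at most $1$, which suffices if $S<2$, since then $M=4$. So assume that $S\ge2$, and hence $S\ge\lambda$.

Let $\mu_a=\E D_a=x_a(S-x_a)$ and $Z=\max_a|D_a-\mu_a|$. We have $\sqrt T\hat x_a=\sqrt T\wedge D_a$ and $Sx_a=S\wedge(Sx_a)$, while $|\mu_a-Sx_a|\le1$. Therefore
\begin{equation}\label{eq:deg}
S|\hat x_a-x_a|\le|S-\sqrt T|+|\sqrt T\hat x_a-Sx_a|\le2|S-\sqrt T|+Z+1.
\end{equation}
Since $|\E T-S^2|=\|\vx\|_2^2\le S$ and $\operatorname{Var}T\le4\sum_{a<b}x_ax_b\le2S^2$, we get
\[
\E|S-\sqrt T|\le\E|S^2-T|/S\le1+\sqrt2\le3.
\]

It remains to bound $\E Z$. Each $D_a$ is a sum of independent Bernoulli variables, so $\E e^{t(D_a-\mu_a)}\le\exp(\mu_a(e^t-1-t))\le e^{\mu_at^2}$ for $|t|\le1$. Using convexity with $\mu_a\le S$, and then $\sum_a\mu_a\le S^2$,
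\[
\E\cosh(tZ)\le1+\sum_a\big(e^{\mu_at^2}-1\big)
\le1+\sum_a\frac{\mu_a}S\big(e^{St^2}-1\big)\le Se^{St^2}.
\]
Jensen's inequality now gives $e^{t\E Z}\le2Se^{St^2}$. Taking $t=\sqrt{\log(2S)/S}\le1$ yields $\E Z\le2\sqrt{S\log(2S)}$. By Equation~\eqref{eq:deg}, and because $\log(2S)/S$ decreases for $S\ge2$,
\[
\E\max_a|\hat x_a-x_a|\le\frac7S+2\sqrt{\frac{\log(2S)}S}
\le9\sqrt{\frac{\log(2\lambda)}\lambda}\le15\sqrt{\frac{\log M}M}.
\]
This proves the proposition. \qed

\end{document}
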